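# Triangle Reversals on Labeled Tournaments: Mixing for Every Score Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the relaxation time of the triangle-reversal chain on the labeled tournaments with any given score vector **s**. It has order $N_{\mathbf s}/\kappa(\mathbf s)$, where $N_{\mathbf s}\ge 2$ is the number of 3-cycles and $\kappa(\mathbf s)$ is read off from the slack in Landau's inequalities. The mixing time has the same order up to a factor $O(\ln^{13}n)$. McShine's bound $O(N_{\mathbf s}\ln n)$ is therefore sharp up to logarithmic factors exactly when $\kappa(\mathbf s)$ is polylogarithmic. MSC: 60J10, 05C20.

## 1 Introduction

Reversing a directed 3-cycle of a tournament changes no out-degree. Repeated random reversals thus give a way to sample the labeled tournaments with a prescribed *score vector* $\mathbf s$, that is, with prescribed out-degrees. All these tournaments have the same number $N_{\mathbf s}=O(n^3)$ of 3-cycles.

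Kannan, Tetali and Vempala [8] proved that this chain mixes rapidly when $\mathbf s$ is nearly regular. McShine [11] used path coupling to bound the mixing time by $O(N_{\mathbf s}(\ln n+\ln\epsilon^{-1}))$ for every $\mathbf s$. Buckland, Kolesnik, Mitchell and Przybyłowski [4] extended the method to Coxeter tournaments, and they report a result of Sarkar that some score vectors need $\Omega(n^3)$ steps. The worst case of McShine's bound thus leaves little room. To our knowledge it is also the best published bound for general $\mathbf s$.

In this paper we find how far that bound is from the truth for each individual score vector. We define an explicit parameter $\kappa(\mathbf s)$ between $1$ and $2n$. Whenever $N_{\mathbf s}\geq 2$, the relaxation time is $\Theta(N_{\mathbf s}/\kappa(\mathbf s))$, and the mixing time lies between this quantity and $O(\ln^{13}n)$ times it. The scores may be arbitrarily irregular, and the tournaments need not be strong. Our upper bound on the mixing time improves McShine's once $\kappa(\mathbf s)\gg\ln^{12}n$, and the gain can be as large as $n/\ln^{12}n$. We do not determine the correct power of the logarithm. We also show that a reweighted chain has relaxation time $O(n^2)$ for all $\mathbf s$.

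We start from the 4-cycles of the state space that underlie McShine's coupling, and use them in a Bochner identity. This is the method of Bakry and Émery [1], adapted to discrete chains by Boudou, Caputo, Dai Pra and Posta [2] for the spectral gap and by Caputo, Dai Pra and Posta [5] for entropy. The factor $\kappa(\mathbf s)$ comes from a five-vertex identity that expresses a first difference of any function through nine second differences. Section 2 fixes notation. Section 3 states the theorem and proves it.

## 2 Preliminaries on Markov Chains

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

For a finite graph with vertex set $\Omega$, put
$$Lg(X)=\sum_{X'\sim X}(g(X')-g(X)),\qquad \|g\|^2=\sum_X g(X)^2,\qquad \mathcal E(g)=-\sum_X g(X)Lg(X).$$
Suppose the graph is connected and $N$-regular, and let $\gamma$ be the least positive eigenvalue of $-L$. The lazy walk $\mathrm{Id}+L/2N$ has uniform stationary distribution $\pi$ and *relaxation time* $t_{\rm rel}=2N/\gamma$. Its *mixing time* $\tau(\epsilon)$ is the first time at which it is within $\epsilon$ of $\pi$ in total variation from every start. The *continuous walk* is the chain with generator $L$.

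**Lemma 1** *Let $0<\epsilon\le1/4$.*

(i) *If the graph is not complete, then $\tau(\epsilon)\gtrsim t_{\rm rel}\ln\epsilon^{-1}$.*

(ii) *If at time $T$ the continuous walk is within $1/8$ of $\pi$ from every start, then $\tau(\epsilon)\lesssim(NT+1)\ln\epsilon^{-1}$.*

(iii) *On any finite graph, $\mathcal E(g)\ge\sum_X g^2\,(-LW)/W$ for all $g$ and all positive $W$.*

These facts are standard. For (i), $\gamma\le N$ gives $t_{\rm rel}\geq2$, and $\tau(\epsilon)\ge(t_{\rm rel}-1)\ln(1/2\epsilon)$ by [10, Theorem 12.5]. Part (ii) is [10, Theorem 20.3] together with submultiplicativity. Part (iii) holds edge by edge, by the arithmetic–geometric mean inequality.

## 3 The Markov Chain on Tournaments

### 3.1 The State Space

Let $\Omega$ be the set of tournaments on $\{1,\dots,n\}$ in which vertex $i$ has score $s_i$, where $s_1\le\dots\le s_n$. We identify a 3-cycle $\Delta$ of $X$ with its vertex set, and write $X^\Delta$ for the result of reversing it. Joining each $X$ to each $X^\Delta$ gives the *interchange graph*. It is connected and regular of degree $N=N_{\mathbf s}=\binom n3-\sum_i\binom{s_i}2$ (see [3, 11]).

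An *upset* is an arc $u\to v$ with $u<v$. A reversal changes the parity of the number of upsets, so the interchange graph is bipartite. In every $X\in\Omega$ the number of upsets leaving $\{1,\dots,k\}$ is
$$h_k=s_1+\dots+s_k-\binom k2,$$
the slack in Landau's $k$th inequality [9].

**Definition 2** *Put $d_b=h_b-h_{b-1}=s_b-b+1$ and $\eta_b=\min(h_{b-1},h_b)$. Call the vertex $b$ active if $\eta_b\ge1$, and let*
$$\ell_b=|d_b|+\sqrt{\eta_b},\qquad \kappa=\kappa(\mathbf s)=\min\{\ell_b: b\text{ active}\}.$$

Note that $h_{b-1},h_b\le\ell_b^2$ and $\ell_b\le 2n$. The *middle* of a 3-cycle on $a<b<c$ is $b$, and it is always active. Reversing all arcs and also the order of the vertices preserves the numbers $\ell_b$. We call this the *mirror symmetry*.

Let $A_{xy}=A_{xy}(X)$ be the number of directed paths of length one or two from $x$ to $y$. Throughout, $\lambda=\ln n$.

**Lemma 3** (i) *$A_{xy}-A_{yx}=s_x-s_y$. An arc $y\to x$ lies in exactly $A_{xy}$ 3-cycles. Reversing a 3-cycle through $x$ and $y$ changes neither $A_{xy}$ nor $A_{yx}$.*

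(ii) *At most $2j$ out-neighbors $y$ of a vertex $x$ have $A_{xy}\le j$. Hence $\sum_{y:\,x\to y}1/A_{xy}\lesssim\lambda$.*

**Proof.** Part (i) is immediate. Let $S$ be the set in (ii). If it is nonempty, some $y\in S$ has at least $(|S|-1)/2$ in-neighbors in $S$, so $j\ge A_{xy}>|S|/2$. □

### 3.2 The Markov Chain

The chain $\mathfrak M$ of [8, 11] is the lazy walk on the interchange graph: choose a 3-cycle uniformly and reverse it with probability $1/2$. When $N_{\mathbf s}\le1$ it is stationary after one step.

**Theorem 4** *For every score vector $\mathbf s$ with $N_{\mathbf s}\ge2$, the chain $\mathfrak M$ satisfies*

(a) $\ t_{\rm rel}\asymp N_{\mathbf s}/\kappa(\mathbf s)$;

(b) *for $0<\epsilon\le1/4$,*
$$\frac{N_{\mathbf s}}{\kappa(\mathbf s)}\ln\epsilon^{-1}\ \lesssim\ \tau(\epsilon)\ \lesssim\ \frac{N_{\mathbf s}}{\kappa(\mathbf s)}(\ln n)^{13}\ln\epsilon^{-1}.$$

### 3.3 Squares and Hexagons

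A *step* is a pair $e=(X,\Delta)$, viewed as the directed edge from $X$ to $X^\Delta$. In sums over steps, $a<b<c$ denote the vertices of $\Delta$.

Two distinct 3-cycles $\Delta,\Delta'$ of $X$ span a *square* $X,X^\Delta,X^{\Delta\Delta'},X^{\Delta'}$, as in McShine's coupling.

- If they are arc-disjoint, $X^{\Delta\Delta'}$ is obtained by reversing both.
- Otherwise write $\Delta=\{x,y,u\}$ and $\Delta'=\{x,y,u'\}$, with $y\to x$ and $u\to u'$. On these four vertices, the other 3-cycle of $X^\Delta$ is $\{y,u,u'\}$ and the other 3-cycle of $X^{\Delta'}$ is $\{x,u,u'\}$. Reversing them leads to the same tournament $X^{\Delta\Delta'}$. Each corner has exactly two 3-cycles on the four vertices.

Every path of length two with distinct ends lies in exactly one square. The step $e'$ from $X^{\Delta'}$ to $X^{\Delta\Delta'}$ is *parallel* to $e=(X,\Delta)$. We also put $X^{\Delta\Delta}=X$.

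For $g:\Omega\to\mathbb R$ define
$$\nabla g(e)=g(X^\Delta)-g(X),\qquad Hg(X,\Delta,\Delta')=g(X^{\Delta\Delta'})-g(X^\Delta)-g(X^{\Delta'})+g(X).$$
Thus $Hg=\nabla g(e')-\nabla g(e)$ on a square, and $Hg=-2\nabla g(e)$ if $\Delta=\Delta'$. The pairs $(\Delta,\Delta')$ correspond to the two-step walks from $X$, so $\sum_{\Delta,\Delta'}Hg=L^2g(X)$. Since $Hg$ alternates in sign around a square,
$$\sum_{X,\Delta,\Delta'}(Hg)^2=4\sum_{X,\Delta,\Delta'}g(X)\,Hg=4\|Lg\|^2. \tag{1}$$

Now take a step $e=(X_0,\{x,y,t_0\})$ with $x\to y$, and suppose that $\alpha=A_{xy}$ and $\beta=A_{yx}$ are at least $2$. Choose $t_1$ with $x\to t_1\to y$, and $t_2\ne t_0$ with $y\to t_2\to x$. There are $(\alpha-1)(\beta-1)\ge\alpha\beta/4$ choices. Put $t_{i+3}=t_i$, and obtain $X_{i+1}$ from $X_i$ by reversing $\{x,y,t_i\}$. Each of these triples is a 3-cycle when its turn comes, and $X_6=X_0$. We call this a *hexagon* on $e$ and read its indices modulo $6$. The numbers $\alpha,\beta$ are constant along it.

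Let $Q_i=(X_{i-1},X_i,X_{i+1},E_i)$ be the square through three consecutive states. It uses the vertices $x,y,t_{i-1},t_i$. The 3-cycle $\Gamma$ leading from $X_{i+1}$ to $E_i$ contains only one of $x,y$, so it is arc-disjoint from $\{x,y,t_{i+1}\}$ and is still present in $X_{i+2}$. The square $Q_{i+3}$ uses the same four vertices as $Q_i$, so $X_{i+2}^\Gamma=E_{i+3}$. Hence $P_i=(X_{i+1},X_{i+2},E_{i+3},E_i)$ is also a square.

We record two counts. Up to $O(1)$ choices of labels:

- the square $P_i$ determines the hexagon;
- the square $Q_i$ determines $\alpha$ and $\beta$, and together with $t_{i+1}$ it determines the hexagon. There are at most $\alpha+\beta$ possibilities for $t_{i+1}$.

**Lemma 5** *Put $\delta_i=g(X_{i+1})-g(X_i)$, and let*
$$\xi_i=g(E_i)+g(X_i)-g(X_{i-1})-g(X_{i+1}),\qquad \zeta_i=g(E_{i+3})-g(E_i)-\delta_{i+1}$$
*be the second differences of $g$ on $Q_i$ and $P_i$. Then*
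$$\delta_{i-1}+\delta_{i+3}=\zeta_i+\xi_i-\xi_{i+3}, \tag{2}$$
$$2\delta_0=(\zeta_1+\xi_1-\xi_4)+(\zeta_3+\xi_3-\xi_0)-(\zeta_5+\xi_5-\xi_2). \tag{3}$$

**Proof.** We have $g(E_i)=\xi_i+g(X_{i-1})+\delta_i$. Therefore $g(E_{i+3})-g(E_i)=\xi_{i+3}-\xi_i+\delta_{i-1}+\delta_{i+1}+\delta_{i+3}$, which is (2). The cases $i=1,3,5$ give (3). □

A step may carry few hexagons. The next lemma moves it to steps that carry more. Let $e=(X,\{a,b,c\})$, and let $b\to v$ be an upset. We say that $v$ has

- *type 1* if $v=c$ or $v\to c$;
- *type 2* if $c\to v\to a$;
- *type 3* if $c\to v$ and $a\to v$.

**Lemma 6** (i) *At most $A_{bc}=\min(A_{bc},A_{cb})$ vertices have type 1.*

(ii) *Let $v$ have type 2, let $p\in\{b,c\}$ satisfy $a\to p$, and let $X'=X^{\{a,p,v\}}$. Then $e'=(X',\{b,c,v\})$ is parallel to $e$. In $X'$ we have $b\to a\to v$, and $A_{bv}(X')\ge A_{bv}(X)$. The data $e',v,a$ determine $e$.*

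(iii) *Let $v$ have type 3, let $w$ be one of the $A_{va}$ vertices with $v\to w\to a$, and let $X'=X^{\{a,v,w\}}$. Then $e'=(X',\{a,b,c\})$ is parallel to $e$, and $v$ has type 2 for $e'$. Given $e'$ and $v$, there are at most $A_{av}\le A_{va}$ possibilities for $w$.*

**Proof.** Part (i) follows from Lemma 3(i). In (ii), let $q$ be the other element of $\{b,c\}$. Then $a\to p\to q\to a$ and $q\to v$, so the description of squares gives $e'$. The number $A_{bv}$ is unchanged if $p=b$ and grows by one if $p=c$. The arc $p\to q$ survives in $X'$ and identifies $p$. In (iii), $w\notin\{b,c\}$ because both $b$ and $c$ beat $v$, so the two 3-cycles are arc-disjoint. The count follows from Lemma 3(i). □

### 3.4 The Upsets at a Vertex

Fix an active vertex $b$ and write $\ell=\ell_b$. For $z<b$, let $k_z$ be the number of out-neighbors of $z$ above $b$. For $z>b$, let $k_z$ be the number of in-neighbors of $z$ below $b$. Let $Y_b^+$ and $Y_b^-$ count the upsets leaving and entering $b$, and put $Y_b=Y_b^++Y_b^-$. We call $Y_b^\pm$ and the $k_z$ the *counters* of $b$.

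Since $Y_b^+-Y_b^-=d_b$, we have $Y_b\ge|d_b|$. An upset $u\to v$ *jumps* $b$ if $u<b<v$. The number of such upsets is $h_b-Y_b^+$, which lies between $\eta_b-Y_b$ and $\ell^2$.

**Lemma 7** (i) *A reversal changes a counter $k$ by at most one, and at most $\ell^2$ reversals increase it. If $k\ge6\ell$, then at least $k^2/3$ reversals decrease it, even among those arc-disjoint from a given 3-cycle with middle $b$.*

(ii) *A reversal changes $Y_b$ by $0$ or $\pm2$, and at most $Y_b^2/4$ reversals decrease it. If $u\to v$ jumps $b$ and neither end is joined to $b$ by an upset, then $\{u,b,v\}$ is a 3-cycle whose reversal increases $Y_b$.*

**Proof.** By the mirror symmetry, let $k$ count the out-neighbors above $b$ of a vertex $z\le b$. A reversal replaces at most one out-neighbor of $z$. An increasing 3-cycle has the form $z\to u\to v\to z$ with $u\le b<v$, so there are at most $h_b\le\ell^2$ of them.

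The vertex $z$ has $b-1-s_z+k\ge k-\ell$ in-neighbors $u\le b$. Such a $u$ and an out-neighbor $v>b$ form a decreasing 3-cycle with $z$, unless $u\to v$. Taking $u$ and $v$ outside the given 3-cycle leaves at least $(k-1)(k-\ell-2)-\ell^2\ge k^2/3$ pairs.

For (ii), only 3-cycles with middle $b$ change $Y_b$, and at most $Y_b^+Y_b^-$ of them decrease it. The last assertion is immediate. □

### 3.5 The Spectral Gap

For an oriented 3-cycle $\Delta$, let $\Omega_\Delta$ be the set of tournaments in $\Omega$ that contain it. Join them by the reversals that are arc-disjoint from $\Delta$, and let $L_\Delta$ and $\mathcal E_\Delta$ refer to this graph.

**Lemma 8** *For every $g$, $\ \sum_e\ell_b\,\nabla g(e)^2\lesssim\|Lg\|^2$.*

**Proof.** The terms $\Delta=\Delta'$ of (1) give $\sum_e\nabla g(e)^2\le\|Lg\|^2$. We claim first that
$$\sum_e\ \sum_{\{x,y\}\subset\Delta}\min(A_{xy},A_{yx})\,\nabla g(e)^2\lesssim\|Lg\|^2. \tag{4}$$
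Terms with minimum $1$ are already covered. For the others, square (3) and average over the hexagons on $e$. Each hexagon gets weight at most $4\min(\alpha,\beta)/\alpha\beta\le8/(\alpha+\beta)$. By the two counts preceding Lemma 5, each square gets total weight $O(1)$. So (4) follows from (1).

Let $n_j(e)$ be the number of vertices of type $j$, and put $\Sigma_j=\sum_en_j(e)\nabla g(e)^2$. By (4) and Lemma 6(i), $\Sigma_1\lesssim\|Lg\|^2$.

For types 2 and 3 we use $\nabla g(e)^2\le2\nabla g(e')^2+2(Hg)^2$. In Lemma 6(ii), a pair $(e',v)$ arises from at most $A_{bv}(X')=\min(A_{bv},A_{vb})(X')$ steps $e$, and each square is used $O(1)$ times. Thus $\Sigma_2\lesssim\|Lg\|^2$ by (4). Averaging over $w$ in Lemma 6(iii) gives $\Sigma_3\lesssim\Sigma_2+\|Lg\|^2$. With the mirror symmetry we obtain
$$\sum_e(Y_b(X)+1)\,\nabla g(e)^2\lesssim\|Lg\|^2. \tag{5}$$

It remains to replace $Y_b$ by $\ell_b$. Fix $\Delta$ with middle $b$, and write $Y=Y_b$ and $\ell=\ell_b$. We show that every function $F$ on $\Omega_\Delta$ satisfies
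$$\ell\sum F^2\lesssim\mathcal E_\Delta(F)+\sum(Y+1)F^2. \tag{6}$$
This is clear if $|d_b|\ge\ell/2$, so assume $\eta_b\ge\ell^2/4$. Put $M=\lceil6\ell\rceil$ and $\Phi=\sum_{z\ne b}(k_z-M)_+$. As $\sum_zk_z\le2\ell^2$, Lemma 7(i) gives
$$L_\Delta\Phi\le2\ell^4/M-M\Phi/3.$$

Discard the jumping upsets that meet $a$, $c$, or a vertex joined to $b$ by an upset. At least $\ell^2/4-Y-(Y+2)M-\Phi$ remain, and each gives a move that increases $Y$. By Lemma 7(ii),
$$L_\Delta\min(Y,\ell)\ge\ell^2/2-2\Phi-O(\ell(Y+1)).$$
Here decreasing moves matter only if $Y<\ell+2$, and if $Y>\ell-2$ the error term absorbs $\ell^2/2$.

The function $W=2\ell-\min(Y,\ell)+6\Phi/M$ therefore takes values in $[\ell,4\ell]$ and satisfies $-L_\Delta W\ge\ell^2/6-O(\ell(Y+1))$. Lemma 1(iii) gives (6).

Apply (6) to $F(X)=\nabla g(X,\Delta)$ and sum over $\Delta$. The terms $\mathcal E_\Delta(F)$ sum to at most $2\|Lg\|^2$ by (1), and (5) bounds the rest. □

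**Proof of Theorem 4(a).** We must show $\gamma\asymp\kappa$. If $-Lg=\gamma g$, then Lemma 8 gives $2\kappa\gamma\|g\|^2\lesssim\gamma^2\|g\|^2$. Hence $\gamma\gtrsim\kappa$.

For the converse, fix an active $b$ and take $g=Y_b^+$. Then $\nabla g(e)=\pm1$ if $e$ has middle $b$, with sign determined by the arc between $b$ and $c$. Otherwise $\nabla g(e)=0$.

Steps with middle $b$ exist. To see this, take any $X$. Since $\eta_b\geq 1$, either some upset jumps $b$, or there are upsets $u\to b\to v$. In the latter case $\{u,b,v\}$ is a 3-cycle unless $u\to v$. So suppose that $u\to v$ jumps $b$. By Lemma 3(i) every upset lies in a 3-cycle. If $u\to b$, reverse a 3-cycle through this arc; it avoids $v$. Then, if $b\to v$, reverse a 3-cycle through that arc; it avoids $u$. Now $u\to v\to b\to u$.

Let $e=(X,\Delta)$ have middle $b$. We count the $\Delta'$ with $Hg(X,\Delta,\Delta')\ne0$. A 3-cycle arc-disjoint from $\Delta$ does not qualify. Any other $\Delta'\ne\Delta$ is determined by its vertex $v\notin\Delta$. If $v<b$ and both $b$ and $c$ beat $v$, then the parallel step reverses $\{v,b,c\}$ and has the same arc between $b$ and $c$, so $Hg=0$. The mirror statement also holds. Thus at most $1+Y_b+k_a+k_c$ cycles $\Delta'$ qualify.

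In the graph on $\Omega_\Delta$, the moves that increase a counter and those that decrease it are equal in total number. By Lemma 7(i), each counter therefore has mean $O(\ell_b)$ on $\Omega_\Delta$. Every nonzero term of (1) involves a step with middle $b$, so $\|Lg\|^2\lesssim\ell_b\,\mathcal E(g)$. Finally $\gamma\,\mathcal E(g)\le\|Lg\|^2$ and $\mathcal E(g)>0$, so $\gamma\lesssim\ell_b$. □

### 3.6 The Mixing Time

The lower bound in Theorem 4(b) follows from part (a) and Lemma 1(i). If $\kappa\le\lambda^2$ or $n$ is bounded, the upper bound follows from McShine's bound $\tau(\epsilon)\lesssim N(\ln n+\ln\epsilon^{-1})$ [11, Theorem 4]. From now on, $n$ is large and $\kappa>\lambda^2$.

Let $f=f_t$ be the law of the continuous walk at time $t$, from an arbitrary fixed start. We repeat the proof of (5) with $f$ as a weight. The difficulty is that $f$ can differ greatly between neighboring states.

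Call $X$ *tame* if every counter of every active $b$ is at most $10\ell_b$. For a small absolute constant $\omega>0$, call $X$ *typical* if these counters are at most $9\ell_b$ and $Y_b\ge16\omega\ell_b$ for all active $b$. A typical tournament and its neighbors are tame. A tame tournament has two properties.

- **(T1)** Given $a<b$ with $b$ active, at most $20\ell_b$ vertices $c>b$ complete a 3-cycle. Indeed, one of $a,b$ must beat $c$.
- **(T2)** Given $v$ and $j$, at most $11j$ active vertices $b<v$ satisfy $b\to v$ and $\ell_b\le j$. Indeed, the others are counted by the counter $k_v$ of the largest one. Summing over all active $b<v$ that beat $v$, we get $\sum1/\ell_b\lesssim\lambda$ and $\sum1/\ell_b^2\lesssim1/\kappa$.

**Lemma 9** *There is an absolute $\omega>0$ such that, for $t\ge t_*=3\lambda/\kappa$, the atypical tournaments have $f$-mass at most $n^{-4}$. Moreover $f(X)\le\kappa f(X')$ whenever $X\sim X'$.*

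**Proof.** Fix an active $b$, put $\ell=\ell_b>\lambda^2$, and let $t\ge2\lambda/\kappa$. Let $k$ be a counter of $b$. By Lemma 7(i), the quantity $j=(k-\lceil6\ell\rceil)_+$ rises at rate at most $\ell^2$ and falls at rate at least $\ell j$. It is dominated by the birth-and-death chain with exactly these rates started at $n$. At time $t$ that chain is the sum of a Binomial$(n,e^{-\ell t})$ variable and a Poisson variable of mean at most $\ell$. Hence all counters of $b$ are at most $9\ell$, except with probability $e^{-c_1\ell}$, where $c_1>0$ is absolute.

If $|d_b|\ge\ell/2$, then $Y_b\ge\ell/2$ always. Suppose instead that $\eta_b\ge\ell^2/4$. When the counters are at most $9\ell$ and $Y_b\le\ell/80$, Lemma 7(ii) gives at least $\ell^2/4-10\ell Y_b\ge\ell^2/8$ increasing moves. In such states $V=e^{-Y_b/2}$ satisfies $LV\le-\ell^2V/20$. In all states $LV\le-\ell^2V/20+n^3V$. Therefore
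$$\tfrac{d}{dt}\mathbb EV\le-\tfrac{\ell^2}{20}\,\mathbb EV+n^3\big(e^{-\ell/160}+e^{-c_1\ell}\big).$$
So $\mathbb EV\le e^{-c_2\ell}$ for $t\ge t_*$, with $c_2>0$ absolute. Markov's inequality and a union bound prove the first assertion.

For the second, let the ordered pair $(X,X')$ jump to each of its $N-1$ parallel steps at rate $1$, and exchange its two entries at rate $1$. Each entry then performs the continuous walk. The exchanges commute with the other jumps, and by time $t$ their number is even or odd with probability $(1\pm e^{-2t})/2$. The transition kernel is symmetric, so $f(X)/f(X')\le\coth t\le1+1/t\le\kappa$. □

Let $I(t)=-\sum_X Lf\,\ln f$ be the entropy production. Put
$$\varrho=\frac{f(X^\Delta)f(X^{\Delta'})}{f(X)f(X^{\Delta\Delta'})},\qquad B(X,\Delta,\Delta')=f(X^{\Delta\Delta'})(\varrho-1-\ln\varrho)\ge0,$$
and let $\mathcal B$ be the sum of $B$ over all $(X,\Delta,\Delta')$. The terms $\varrho-1$ contribute $\sum(Lf)^2/f$. The quantity $-\ln\varrho=H\ln f$ is the same at opposite corners, so these terms contribute $\sum fL^2\ln f$. Hence
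$$I'(t)=-\mathcal B. \tag{7}$$
For a square $Q$, let $B(Q)$ be the sum of its eight terms. Then
$$B(Q)\gtrsim\big(\max_Qf\big)\min\big(1,(H\ln f)^2\big). \tag{8}$$

For a step $e=(X,\Delta)$, define
$$\chi(e)=\min\big(1,(\nabla\ln f(e))^2\big),\qquad\psi(e)=f(X)\chi(e),\qquad\Psi=\sum_e\psi(e).$$
If $e$ and $e'$ are parallel in $Q$, then (8) gives
$$\psi(e)\lesssim B(Q)+f(X)\chi(e'). \tag{9}$$
From now on $t\ge t_*$. We put $r=\omega\kappa\geq2$ and $\mathcal R=\mathcal B/\kappa+\lambda\Psi$.

The next two lemmas control the states whose neighbors carry much more weight than they do.

**Lemma 10** *Let $\mathcal F$ be a set of at most $D$ 3-cycles of $Z$ that share an arc, and let $x$ be either end of that arc. Suppose that $S=\sum_{\Delta\in\mathcal F}f(Z^\Delta)>KDf(Z)$, where $K\ge8$. Then*
$$S\lesssim\frac1{KD}\Big(\sum_{\Delta,\Delta'\in\mathcal F}B(Z,\Delta,\Delta')+\sum_{\Delta\ne\Delta'\in\mathcal F}\psi\big(Z^{\Delta\Delta'},\{x,u,u'\}\big)\Big),$$
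*where $u,u'$ are the third vertices of $\Delta,\Delta'$. The step in the last sum ends at $Z^\Delta$ or $Z^{\Delta'}$.*

**Proof.** The 3-cycles with $f(Z^\Delta)\ge4f(Z)$ carry at least half of $S$. For two of them, possibly equal, put $m=f(Z^\Delta)f(Z^{\Delta'})/f(Z)$. The sum of $m$ over these pairs is at least $S^2/4f(Z)>KDS/4$.

If $\varrho\ge2$, then $m\lesssim B(Z,\Delta,\Delta')$. This case includes $\Delta=\Delta'$. If $\varrho<2$, then
$$f(Z^{\Delta\Delta'})>m/2\ge2\max\big(f(Z^\Delta),f(Z^{\Delta'})\big).$$
Both steps of the square that leave $Z^{\Delta\Delta'}$ then have $\psi\gtrsim m$. □

For an arc $y\to x$ of $Z$, let $S(Z,xy)$ be the sum of $f(Z^\Delta)$ over all $A_{xy}$ 3-cycles through it. Say that $Z$ is *$K$-heavy at $\{x,y\}$* if $S(Z,xy)>KA_{xy}f(Z)$.

**Lemma 11** *For $K\ge8$, the sum of $S(Z,xy)$ over all $Z$ and all arcs $y\to x$ at which $Z$ is $K$-heavy and $A_{xy}\ge r$ is $O(\mathcal R/K)$.*

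**Proof.** Apply Lemma 10 with $D=A_{xy}$. Each term $B$ occurs at most three times, with coefficient at most $1/Kr$.

Now fix a step that occurs in the second sum. There are three choices of $x$, and then $y$ determines the square. At the end of the step we have $x\to y$, and $A_{xy}$ has the same value as in $Z$. By Lemma 3(ii), the total coefficient of the step is $O(\lambda/K)$. □

Call a step *rich* if its 3-cycle contains vertices $x,y$ with $\min(A_{xy},A_{yx})\ge r$. Let $\Psi_1$ be the sum of $\psi$ over the rich steps.

**Lemma 12** *For $K\ge8$, $\ \Psi_1\lesssim K^2\mathcal B/\kappa+\mathcal R/K$.*

**Proof.** We first show that every hexagon on a step $e$ satisfies
$$\begin{aligned}\psi(e)\lesssim{}&B(Q_5)+B(Q_0)+B(Q_1)+\kappa\big(B(P_1)+B(P_3)+B(P_5)\big)\\&+\frac{f(X_0)}{f(X_1)}B(Q_2)+\frac{f(X_0)}{f(X_5)}B(Q_4)+\frac{f(X_1)}{f(X_2)}B(Q_3).\end{aligned} \tag{10}$$
Use Lemma 5 with $g=\ln f$. Let $\sigma$ be the sum of the absolute values of the eight second differences in (3) other than $\xi_3$.

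The squares $Q_5,Q_0,Q_1$ contain $X_0$, the square $Q_2$ contains $X_1$, and $Q_4$ contains $X_5$. Each of $P_1,P_3,P_5$ contains a neighbor of $X_0$, namely $E_1,X_5,X_1$ respectively. By (8) and Lemma 9, the first eight terms of (10) sum to $\gtrsim f(X_0)\min(1,\sigma^2)$. This proves (10) if $\sigma\ge\min(1,|\delta_0|)$.

Otherwise, by (3), $\xi_3$ has the sign of $\delta_0$ and $|\xi_3|\ge|\delta_0|$. There are two cases.

- If $\delta_0\ge-1$, then $f(X_0)\lesssim f(X_1)$ and $B(Q_3)\gtrsim f(X_2)\chi(e)$.
- If $\delta_0<-1$, then $\xi_3<-1$, and the term $B(E_3,\cdot,\cdot)$ shows that $B(Q_3)\gtrsim f(X_3)e^{-\xi_3}$. By (2) with $i=3$, we have $\delta_2-\xi_3=-\delta_0+O(1)$. Hence $B(Q_3)\gtrsim f(X_2)f(X_0)/f(X_1)$.

In both cases the last term of (10) suffices.

Now $\Psi_1\lesssim\sum\psi(e)/\alpha\beta$, where the sum is over all hexagons with $\alpha,\beta\ge r$. Heaviness below refers to the pair $\{x,y\}$.

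Consider first the hexagons in which $X_1$ and $X_5$ are not $K$-heavy and $X_2$ is not $K^2$-heavy. Apply (10). Each $P_i$ gets total weight $O(\kappa/r^2)$. For a fixed $Q_i$, we sum its coefficient over $t_{i+1}$. The three ratios in (10) compare neighbors that differ in $\{x,y,t_0\}$, $\{x,y,t_2\}$ and $\{x,y,t_1\}$ respectively, and in each case the third vertex is the one being summed. So every sum is at most $K^2(\alpha+\beta)$. These hexagons contribute $O(K^2\mathcal B/r)$.

For the remaining hexagons use $\psi(e)\le f(X_0)$. A given pair $(X_0,X_1)$ or $(X_0,X_5)$ extends in at most $\alpha\beta$ ways once $x,y$ are fixed. By Lemma 11, the hexagons in which $X_1$ or $X_5$ is $K$-heavy contribute $O(\mathcal R/K)$.

Finally, suppose that $X_1$ is not $K$-heavy and $X_2$ is $K^2$-heavy. Fix $X_1,X_2,x,y$. Summing $f(X_0)/\alpha\beta$ over $t_0$ and $t_2$ gives at most $Kf(X_1)$. By Lemma 11, the total is $O(K\cdot\mathcal R/K^2)$. □

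Define two further sums over pairs $(e,v)$, where $e=(X,\{a,b,c\})$.

- $\Psi_2$ is the sum of $\psi(e)/\ell_b$ over the pairs of type 2 with $X$ tame and $A_{bv}\ge\omega\ell_b$.
- $\Psi_3$ is the sum of $\psi(e)/\ell_b$ over the pairs of type 3 with $X$ typical, $A_{bv}\ge2\omega\ell_b$ and $A_{av}\ge\omega\ell_b$.

**Lemma 13** *For $K\ge8$ and $j=2,3$, $\ \Psi_j\lesssim\mathcal B/\kappa+K\Psi_{j-1}+\mathcal R/K$.*

**Proof.** *Case $j=2$.* Use the move of Lemma 6(ii), and group the terms of $\Psi_2$ by $(e',v)$. The step $e'$ is rich, and it belongs to at most two groups. A group corresponds to a set $\mathcal F$ of 3-cycles $\{a,p,v\}$ of $X'$, with $p$ and $v$ fixed. Each such $a$ is an in-neighbor of $v$ below $b$ in $X'$, and $X'$ is adjacent to a tame tournament. So $|\mathcal F|\le D=11\ell_b$. Let $S$ be the sum of $f(X)$ over the group.

If $S\le KDf(X')$, apply (9). Each square is used $O(1)$ times, so these groups contribute $O(\mathcal B/\kappa+K\Psi_1)$.

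Otherwise bound the group by $S/\ell_b$, and apply Lemma 10 with $Z=X'$ and $x=v$. Each resulting term has coefficient $O(1/K\ell_b^2)$. We count how often it occurs.

A term $B(X',\Delta,\Delta')$ determines the tame tournament $X=X'^{\Delta}$ and, up to $O(1)$ choices, the vertices $a,p,v$. If $p=b$, there are $O(\ell_b)$ choices of $c$ by (T1). If $p=c$, we sum over $b$ using (T2). Either way the total coefficient is $O(1/K\kappa)$.

A term $\psi$ belongs to a step that reverses $\{v,a,a'\}$ and ends at a tournament $X$ of the group, say the one belonging to $a$. The vertices $b$ and $c$ determine everything else. By (T1) and (T2), the total coefficient is $\lesssim K^{-1}\sum_b1/\ell_b\lesssim\lambda/K$. So these groups contribute $O(\mathcal R/K)$.

*Case $j=3$.* Split each term equally among the $A_{va}$ moves of Lemma 6(iii). The tournament $X'$ is tame and $A_{bv}$ changes by at most one, so $(e',v)$ occurs in $\Psi_2$.

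If $X'$ is not $K$-heavy at $\{a,v\}$, then $\sum_wf(X)/A_{va}\le Kf(X')$. By (9), these terms contribute $O(\mathcal B/\kappa+K\Psi_2)$.

For the other terms, fix $X,a,v,w$ and sum $1/(\ell_bA_{va})$ over $b$ and $c$. By (T1), each $b$ contributes $O(1/A_{va})$. Since $\ell_b\le A_{av}/\omega\le A_{va}/\omega$, property (T2) allows only $O(A_{va})$ vertices $b$. The sum is therefore $O(1)$. As $A_{av}\ge r$, Lemma 11 bounds the contribution by $O(\mathcal R/K)$. □

**Proof of Theorem 4(b).** Let $e$ be a step that is not rich and starts at a typical $X$. Suppose that $Y_b^+\ge8\omega\ell_b$; otherwise $Y_b^-\ge8\omega\ell_b$ and the mirror argument applies. Consider the upsets $b\to v$. Fewer than $\omega\ell_b$ have type 1. By Lemma 3(ii), at most $4\omega\ell_b$ have $A_{bv}<2\omega\ell_b$, and at most $2\omega\ell_b$ have type 3 and $A_{av}<\omega\ell_b$. So at least $\omega\ell_b$ pairs $(e,v)$ occur in $\Psi_2$ or $\Psi_3$.

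Steps at atypical states contribute at most $Nn^{-4}\le1/n$ to $\Psi$. Hence $\Psi\lesssim1/n+\Psi_1+\Psi_2+\Psi_3$, where the mirror images of $\Psi_2$ and $\Psi_3$ are included. Apply Lemma 13 to $\Psi_3$ with parameter $K$ and to $\Psi_2$ with parameter $K^2$, and apply Lemma 12 with parameter $K^4$. This gives
$$\Psi\lesssim\frac1n+\frac{K^{11}\mathcal B}{\kappa}+\frac{\lambda\Psi}K.$$
Take $K$ to be a large constant times $\lambda$. The last term is absorbed, and $\Psi\lesssim1/n+\lambda^{11}\mathcal B/\kappa$.

The quantity $I$ is the sum over edges of $(f(X)-f(X'))\ln(f(X)/f(X'))$. By Lemma 9, $I\lesssim\lambda\Psi\le\lambda N$. Together with (7) this yields
$$I(t)\lesssim\frac\lambda n-\frac{\lambda^{12}}\kappa I'(t)\qquad(t\ge t_*).$$
Consequently $I(T)\lesssim\lambda/n$ for some $T\lesssim\lambda^{13}/\kappa$ that does not depend on the start. By the Hellinger bound on total variation and the Poincaré inequality for $\sqrt{f_T}$,
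$$\|f_T-\pi\|_{tv}^2\le1-\Big(\sum_X\sqrt{f_T(X)/|\Omega|}\Big)^2\le\frac{\mathcal E(\sqrt{f_T})}\gamma\le\frac{I(T)}\gamma\lesssim\frac\lambda n.$$
Lemma 1(ii) completes the proof, since $N/\kappa\asymp t_{\rm rel}\geq2$. □

**Remark 1.** Every order of $\kappa$ occurs. For an integer $1\le\rho\le(n-1)/2$, let $s_i=\min(\max(i-1,\rho),\,n-1-\rho)$. Then $\ell_b\asymp\rho$ for $1<b<n$. The identity $2N_{\mathbf s}=\sum_{k<n}h_k(1+s_{k+1}-s_k)$ gives $N_{\mathbf s}\asymp n\rho^2$. The relaxation time is $\Theta(n\rho)$, and $\tau(1/4)$ is $n\rho$ up to logarithmic factors, whereas the bound of [11] is $O(n\rho^2\ln n)$. The case $\rho=1$ is the hypercube of Chen, Chang and Wang [6], and $\rho=(n-1)/2$ is the regular score vector.

At the other extreme, let a 3-cycle dominate a regular tournament on $n-3$ vertices. Then $\kappa=1$ and $t_{\rm rel}\asymp n^3$. Lemma 8 shows that reweighting the moves removes this slowdown from the relaxation time.

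**Corollary 14** *There is an absolute constant $C$ with the following property. For every $\mathbf s$ with $N_{\mathbf s}\geq1$, reversing each 3-cycle with middle $b$ with probability $1/(Cn^2\ell_b)$, and otherwise holding, defines a lazy symmetric chain on $\Omega$ with relaxation time $O(n^2)$.*

**Proof.** At most $\ell_b^2+Y_b^+Y_b^-$ 3-cycles have middle $b$. Also $(Y_b^+)^2/2$ is at most the total length $\sum(v-b)$ of the upsets $b\to v$.

Fix $j$, and consider the upsets whose tails $b$ have $\ell_b\le j$. Those that leave $\{1,\dots,k\}$ also leave $\{1,\dots,b^*\}$, where $b^*\le k$ is their largest tail. So there are at most $j^2$ of them for each $k$, and their total length is at most $nj^2$. With the mirror symmetry, $O(nj^2)$ 3-cycles have $\ell_b\le j$. A dyadic sum gives $\sum_\Delta1/\ell_b\lesssim n^2$ in every state, so the chain is well defined and lazy for large $C$.

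We finish with the duality argument of Hörmander [7]. Given $F$ of mean zero, solve $-Lg=F$. By the Cauchy–Schwarz inequality and Lemma 8,
$$\|F\|^2=\tfrac12\sum_e\nabla F(e)\nabla g(e)\lesssim\Big(\sum_e\nabla F(e)^2/\ell_b\Big)^{1/2}\|F\|.$$
This is the required Poincaré inequality. □
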